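# The Cost of Keeping Time in Online Markov Decision Processes with Kullback–Leibler Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online control with Kullback–Leibler (KL) control cost, regret is measured against stationary policies because a policy that knows both the time and the future costs cannot be matched. A stationary policy can, however, spend control effort to write the time into its own trajectory. This paper determines when that pays. Let the state costs lie in $[0,B]$, let the comparison policies see their last $k$ states, and let the horizon be $T\approx e^{kR}$. As $k\to\infty$, the minimax regret per round is $(B-R)_+$ in the worst case over ergodic passive dynamics. The critical horizon is therefore $e^{kB}$, whatever the number of states. For each memoryless passive dynamics, the limit is given by a single-letter formula of rate–distortion type. Once $\log T$ exceeds a constant multiple of $k$, the total minimax regret falls to $O(\log T)$, with no mixing condition on the comparison policies. It can thus be exponential in $k$ at one horizon and linear in $k$ at a later one.

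## I. Introduction

In an online Markov decision process (MDP), an agent controls a known system while an environment selects costs and reveals them after the agent acts [1], [2]. Performance is judged against the best stationary policy in hindsight. Guan, Raginsky and Willett [3] brought this criterion to Todorov's linearly solvable MDPs [4]. There the agent chooses the law of the next state, and pays a state cost plus the KL divergence of that law from a passive dynamics $P^*$.

They justify the stationary benchmark by noting that omniscient nonstationary policies are out of reach, and their regret bound further requires the benchmark to mix at a fixed rate. In their model the two restrictions are related. A stationary policy can override the mixing of $P^*$ at a finite price, and a policy that does not mix can use its state as a clock.

### A. Brief problem statement and a motivating example

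Let $\mathsf X=\{0,1\}$, and let $P^*$ change state with probability $2/3$. Start at $x_1=1$, and charge a unit cost at time $t$ if the state differs from $t$ modulo $2$. The stationary unichain policy that always changes state pays $T\log(3/2)<0.41T$.

The lazy strategy of [3] and the follow-the-leader strategy of Neu and Gómez [5] both optimize for the average of past costs. Here that average tends to a constant, so their kernels tend to $P^*$ [3, Props. 3 and 4]. Their state distributions tend to the uniform law, and they pay at least $T/2-o(T)$. A one-bit clock therefore forces linear regret on both.

With many states, or with access to several recent states, a stationary policy can count all the way to $T$. It can then exploit any cost sequence known in hindsight. We ask: *how long must the horizon be before keeping time costs more than it is worth, and what is the minimax regret before and after that point?*

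### B. Our contributions and comparison with relevant literature

1. For every ergodic $P^*$, the regret per round against policies with memory $k$ is at most about $(B-k^{-1}\log T)_+$. This is sharp over the class of passive dynamics (Theorem 1). The number of policy parameters, which can be of order $|\mathsf X|^{k+1}$, plays no role.
2. For memoryless $P^*$, we find the exact limiting regret per round (Theorem 2). The optimal clock reads the time from its own past responses to the costs, so the same control effort serves two purposes.
3. For $\log T$ above a constant multiple of $k$, the total regret is $O(\log T)$ (Theorem 3).

For $k=1$ and mixing comparators, the regret is $O(T^{3/4+\epsilon})$ in [3] and $O(\log^2T)$ in [5]. The theorem in [5] is stated for all stationary policies. Its proof, however, applies the mixing time of Todorov's optimal policies to the comparator, and the example above shows that a restriction is needed for that algorithm. Theorem 3 improves the rate and removes the restriction. Unlike those of [3], [5], our strategies use the horizon and are not claimed to be computationally efficient.

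For communicating MDPs with finitely many actions, Chandrasekaran and Tewari [6] obtain $O(\sqrt T)$ regret without ergodicity. Benchmarks of growing Markov order are classical in universal prediction [7], but they read the environment's past, whereas ours read only their own. Markov chains are studied as clocks in [8], without control costs or regret.

Several of our tools are borrowed. The reduction to random environments follows [9]; see [10] for a minimax treatment of systems with dynamics. Absorbing fluctuations in a negative offset follows [11]. The alternative between keeping time and losing it is in the spirit of the zero–two law [12]. The lower bounds use de Bruijn sequences, threshold decoding and the Lovász local lemma [13], and are related to robust positioning patterns [14].

### C. Organization of the paper

Section II states the problem and the results. Section III collects facts on KL control, and Section IV constructs the strategy. Sections V and VI prove the upper and lower bounds. Intermediate results are proved in the Appendix.

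### D. Notation

The distributions on a finite set $\mathsf X$ form $\mathcal P(\mathsf X)$, and $\mu f=\sum_x\mu(x)f(x)$. We write $\|f\|_s=\max f-\min f$ and $a_+=\max(a,0)$. The symbols $D$ and $\operatorname{Ent}$ denote KL divergence and Shannon entropy, in nats. The Dobrushin coefficient of a kernel is half the largest $L_1$ distance between two of its rows. We often use the variational inequality
$$\nu\varphi\le D(\nu\|\mu)+\log\mu e^{\varphi}.\tag{1}$$

## II. Problem formulation and the main results

### A. The model

Fix a finite state space $\mathsf X$, a kernel $P^*$, an initial state $X_1=x_1$, and $\mathcal F=[0,B]^{\mathsf X}$ with $B>0$. An oblivious environment chooses $f_1,\dots,f_T\in\mathcal F$. Drawing $X_{t+1}$ from $q$ when $X_t=x$ costs
$$c_t(x,q)=f_t(x)+D(q\|P^*(x,\cdot)).$$

### B. Strategies and regret

As in [3], a *strategy* $\gamma$ chooses its kernel at time $t$ as a function of $f^{t-1}=(f_1,\dots,f_{t-1})$.

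Let $Z_t$ be the word formed by the last $\min(k,t)$ states. A *stationary policy with memory $k$* is a map $Q$ from words to $\mathcal P(\mathsf X)$; it draws $X_{t+1}\sim Q(Z_t)$. For $k=1$, these policies are all the Markov matrices. Functions and kernels on $\mathsf X$ are applied to a word through its last letter.

Writing $C_T(\cdot)$ for expected total cost, we define the minimax regret
$$V_T(k)=\inf_\gamma\ \sup_{f^T\in\mathcal F^T}\Big[C_T(\gamma)-\inf_QC_T(Q)\Big].$$
Zero costs show that $V_T(k)\ge0$, and the passive strategy shows that $V_T(k)\le BT$. We may assume $Q(z)\ll P^*(z,\cdot)$ for all $z$, since replacing any other row by the passive row cannot increase the cost.

### C. The main results

**Assumption 1.** The kernel $P^*$ is irreducible, and there are $m\ge1$ and $\theta\in(0,1]$ such that $(P^*)^m(x,y)\ge\theta(P^*)^m(x',y)$ for all $x,x',y$.

Every irreducible aperiodic kernel satisfies this assumption. Outside Section VI, constants $K,K_1,K_2$ and those hidden in $O(\cdot)$ depend only on $(m,\theta,B)$. The value of $K$ may change between occurrences. By the *limit at rate $R$* we mean $k,T\to\infty$ with $k^{-1}\log T\to R>0$.

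**Theorem 1.** *Under Assumption 1, for all $k\ge1$ and $T\ge3$,*
$$\frac{V_T(k)}T\le\left(B-\frac{\log T-8\log\log T-K_1}{k+m}\right)_++\frac{K_1}{\log T}.\tag{2}$$
*Conversely, for all $R,\epsilon>0$ there are an irreducible aperiodic $P^*$ and an initial state for which $\liminf V_T(k)/T\ge(B-R)_+-\epsilon$ at rate $R$.*

Call $P^*$ *memoryless* if all its rows equal one positive distribution $\pi$. Put $\lambda(f)=-\log\pi e^{-f}$. For a finitely supported random pair $(F,\nu)$ in $\mathcal F\times\mathcal P(\mathsf X)$, let $I(\nu)=\mathbb E D(\nu\|\mathbb E\nu)$. Define
$$\Psi(R)=\sup_{(F,\nu):\,I(\nu)\ge R}\Big\{\lambda(\mathbb EF)-\mathbb E\big[\nu F+D(\nu\|\pi)\big]\Big\}.\tag{3}$$
The objective and $I(\nu)=\operatorname{Ent}(\mathbb E\nu)-\mathbb E\operatorname{Ent}(\nu)$ are both concave in the law of the pair. Hence $\Psi$ is concave and continuous on $(0,\log|\mathsf X|)$. It equals $-\infty$ for $R>\log|\mathsf X|$.

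**Theorem 2.** *If $P^*$ is memoryless and $R\ne\log|\mathsf X|$, then $V_T(k)/T\to\Psi(R)_+$ at rate $R$.*

**Theorem 3.** *Under Assumption 1, $V_T(k)\le K_2\log T$ whenever $\log T\ge K_2k$.*

**Remark 1.** The rate enters (3) as a constraint and not as an added cost. Without the constraint, the best response to $F$ is the omniscient one, $\nu\propto\pi e^{-F}$. If this response already has $I(\nu)\ge R$, keeping time is free.

**Remark 2.** Let $\bar\nu=\mathbb E\nu$. Since $\lambda(\mathbb EF)\le\bar\nu\,\mathbb EF+D(\bar\nu\|\pi)$, Pinsker's inequality bounds the objective in (3) by
$$\mathbb E(\bar\nu-\nu)F-I(\nu)\le B\sqrt{I(\nu)/2}-I(\nu).$$
So $\Psi(R)\le0$ for $R\ge B^2/2$.

Now take $B=1$, as in [3], and let $\pi$ be uniform on two states. Let $F$ indicate a uniformly random state, and let $\nu$ give that state mass $0.08$. Then $I(\nu)=0.414\ldots$, and the objective is $0.42-I(\nu)>0$. Thus $V_T(k)$ is of order $e^{0.41k}$ at $T=\lceil e^{0.41k}\rceil$, but is $O(k)$ at $T=\lceil e^{K_2k}\rceil$. Informally, a stationary policy cannot dismantle its clock after using it.

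## III. Preliminaries

### A. Linearly solvable MDPs

Define
$$\mathbb L\varphi=-\log P^*e^{-\varphi},\qquad \check P_\varphi(x,y)=\frac{P^*(x,y)e^{-\varphi(y)}}{P^*e^{-\varphi}(x)}.$$
For every distribution $q$,
$$D(q\|P^*(x,\cdot))+q\varphi=\mathbb L\varphi(x)+D(q\|\check P_\varphi(x,\cdot)).\tag{4}$$
For each $f\in\mathcal F$, the equation $h_f+\lambda_f=f+\mathbb Lh_f$ has a solution. The number $\lambda_f$ is the least steady-state cost, and $\check P_{h_f}$ attains it [3, Props. 1 and 5].

### B. Some properties of twisted kernels

Let $\pi^*$ be the invariant law of $P^*$. By Assumption 1, the rows of $(P^*)^j$ lie between $\theta\pi^*$ and $\pi^*/\theta$ for $j\ge m$. Set
$$H=e^{mB}/\theta,\qquad\kappa=e^{-(m+1)H},\qquad\alpha_j=(1-\kappa)^{\lfloor j/m\rfloor},\qquad\tau=\sum_{j\ge0}\alpha_j.$$
Note that $H\ge1+mB+\log(1/\theta)$. We call $\check P_\varphi$ *regular* if $\|\varphi\|_s\le H$.

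**Proposition 1.** *A regular kernel lies entrywise between $e^{-H}P^*$ and $e^HP^*$. A product of $j$ regular kernels has Dobrushin coefficient at most $\alpha_j$, and for $j\ge m$ its rows lie between $\kappa\pi^*$ and $\pi^*/\kappa$. For $f\in\mathcal F$, we have $\|h_f\|_s\le H$.*

*Proof:* Appendix A.

Let $\bar f_t$ be the average of $f_1,\dots,f_t$, with $\bar f_0=0$. The follow-the-leader strategy $\gamma^{\rm L}$ plays $\check P_{h_{\bar f_{t-1}}}$ at time $t$. The next bound is obtained by tightening the analysis of [5].

**Proposition 2.** $C_T(\gamma^{\rm L})\le T\lambda_{\bar f_T}+O(1+\log T)$.

*Proof:* Appendix B.

## IV. The proposed strategy

We construct a response to each finitely supported prior on $\mathcal F^T$, and then mix these responses using the minimax theorem.

Fix such a prior, and let $\mathbb E_t$ denote expectation given $f^t$. Starting from $v_{T+1}=0$, define functions $v_t$ and scalars $b_t$ by
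$$\bar v_{t+1}=\mathbb E_{t-1}v_{t+1},\qquad v_t+b_t=\mathbb E_{t-1}f_t+\mathbb L\bar v_{t+1},\qquad\max v_t=0.$$
The strategy $\gamma^*$ plays $P_t=\check P_{\bar v_{t+1}}$, and is passive after histories of prior probability zero. With $\bar v_1=v_1$, put
$$\xi_t'=\mathbb E_{t-1}f_t-f_t,\qquad\xi_t''=\bar v_t-v_t,\qquad\xi_t=\xi_t'+\xi_t''.$$
The sequences $\xi'_t$ and $\xi''_t$ are martingale differences, centered given $f^{t-1}$ and $f^{t-2}$ respectively. By (4),
$$\xi_t(x)-D(q\|P_t(x,\cdot))=b_t-c_t(x,q)+\bar v_t(x)-q\bar v_{t+1}.\tag{5}$$

For a fixed cost sequence, let the *gain* $G(\cdot)$ of a policy or strategy be the expected sum of the left side of (5) along its trajectory. Telescoping gives $G=\sum_tb_t+v_1(x_1)-C_T$.

The law $\mu_t$ of $X_t$ under $\gamma^*$ depends only on $f^{t-2}$. Hence $G(\gamma^*)=\sum_t\mu_t\xi_t$ is a sum of two martingales with mean zero, and
$$\mathbb E\Big[C_T(\gamma^*)-\inf_QC_T(Q)\Big]=\mathbb E\sup_QG(Q).\tag{6}$$

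**Proposition 3.** *For $T\ge3$, the following hold.*

(a) *We have $-H\le v_t\le0$ and $b_t\le B$. In particular, $P_t$ is regular and $|\xi_t'|,|\xi_t''|\le H$.*

(b) *$V_T(k)$ is at most the supremum of (6) over priors.*

(c) $\mathbb E\big(C_T(\gamma^*)-C_T(\gamma^{\rm L})\big)_+\le K$.

(d) *Let $M(x)$ be the supremum of $|\sum_{t\in\mathcal T}\xi_t(x)e^{it\omega}|$ over real $\omega$ and intervals $\mathcal T\subseteq[1,T]$. The event $\Omega=\{\pi^*M\le K\sqrt{T\log T}\}$ has probability at least $1-T^{-2}$.*

*Proof:* Appendix C.

## V. Proofs of the upper bounds

### A. The main idea

Run a stationary policy for a random number of steps and inspect its memory. If the memory nearly identifies the number of steps, the policy has paid for that information in control cost. Otherwise, with appreciable probability, it is left with a widely spread timing error that it can never correct. Its subsequent gain involves only a convolution of $\xi$ with the law of that error, and Proposition 3(d) makes all such convolutions small at once.

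### B. Preliminary lemmas

Fix a cost sequence in $\Omega$, a policy $Q$, a block length $W$ with $k+m<W\le T$, and $\delta\in(0,1)$. For $\beta\in\{1/2,1\}$, define the reward
$$\xi_t(z)-\beta D(Q(z)\|P_t(z,\cdot)),$$
which is at most $2H$. Rewards and $\xi_t$ are zero for $t>T$. Starting from word $z$ at time $t$, let $G_\beta(t,z)$ be the expected total reward, and $g_\beta(t,z)$ the expected reward over the first $W$ steps. Thus $G(Q)=G_1(1,x_1)$.

Let $Y_0=z,Y_1,\dots$ be the word chain of $Q$. Put $w=W-k-m$, and let $S$ be independent of the chain and uniform on $\{k+m+1,\dots,W\}$. Call $z$ *punctual* if
$$\operatorname{Ent}(S\mid Y_S)\le2\log(1/\delta)+2.$$

**Lemma 1** (Price of punctuality). *Let $z$ be punctual and $\mathcal I=\log(w\delta^2)-2$. For every $q\in\mathcal P(\mathsf X)$,*
$$\sum_{j=0}^{W-1}\mathbb E D(Q(Y_j)\|P^*(Y_j,\cdot))\ge\frac{w(\mathcal I+\log\theta)}{k+m},\qquad\sum_{j=0}^{W-1}\mathbb E D(Q(Y_j)\|q)\ge\frac{w\mathcal I}{k}.$$

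**Lemma 2** (Random delays). *Let $p\ge0$ on $\{1,\dots,W\}$ have total mass at most one. For all $t$ and $z$,*
$$\sum_sp(s)G_\beta(t+s,z)\le K\big(W+\|p\|_2T\sqrt{\log T}\big).$$

**Lemma 3** (Reduction to punctual words). *Suppose that $a\ge0$ and that $g_\beta(t,z)\le aW$ whenever $z$ is punctual and $t+W\le T$. Then*
$$G_\beta(1,x_1)\le aT+K\big(W+\delta T\sqrt{\log T}\big)\log T.$$

The last lemma does not involve the prior. Choose a constant $\ell_0\ge m$ with $\alpha_{\ell_0}\le1/16$. Put $\ell=k+\ell_0$, $\Lambda=\ell H$ and $\varepsilon=e^{-104\Lambda}$.

**Lemma 4** (Dichotomy). *Every policy $Q$ with memory $k$ has at least one of these properties:*

(i) *From every word, its $2\ell$-step path law has divergence at least $\varepsilon$ from the path law of every sequence of regular kernels.*

(ii) *For all cost sequences, $C_T(Q)\ge T\lambda_{\bar f_T}-9\Lambda$.*

The four lemmas are proved in Appendices D–G.

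### C. Details

Since $G(Q)\le2HT$, the complement of $\Omega$ contributes $O(1/T)$ to (6).

**Step 1: The bound (2).** By enlarging $K_1$, we may assume that $T$ is large. Take $W=\lfloor T/\log^2T\rfloor$ and $\delta=\log^{-3}T$. If $k+m>W/2$, the right side of (2) is at least $B$ and there is nothing to prove. Otherwise $\mathcal I=\log T-8\log\log T-O(1)$.

For punctual $z$, sum (5) over a block and use $b_t\le B$ and Lemma 1:
$$\frac{g_1(t,z)}W\le B+\frac HW-\frac wW\cdot\frac{\mathcal I+\log\theta}{k+m}=B-\frac{\mathcal I+\log\theta}{k+m}+O\Big(\frac{\log T}W\Big).$$
Apply Lemma 3 with $a$ the positive part of this bound. The error term is $O(T/\log T)$, so Proposition 3(b) gives (2).

**Step 2: The upper bound in Theorem 2.** Keep these values of $W$ and $\delta$. Let $z$ be punctual and $t+W\le T$. Take $J$ uniform on $\{0,\dots,W-1\}$ and independent of the chain, and set
$$(F,\nu)=(f_{t+J+1},Q(Y_J)).$$
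Lemma 1 with $q=\mathbb E\nu$ gives $I(\nu)\ge R':=w\mathcal I/(Wk)$, and $R'\to R$.

On this block, $Q$ costs at least $W\,\mathbb E[\nu F+D(\nu\|\pi)]-B$. Compare it with the policy that always draws from $q'\propto\pi e^{-\mathbb EF}$, which costs at most $W\lambda(\mathbb EF)+B$. Since $q'\le e^B\pi$, the gain of that policy on the block is at most $2H+e^B\pi M$. Applying (5) to both policies gives
$$g_1(t,z)\le W\Psi(R')+O(\sqrt{T\log T}).$$
If $R'>\log|\mathsf X|$, there are no punctual words. In either case, Lemma 3 yields $V_T(k)/T\le\Psi(R')_++o(1)$, and the right side tends to $\Psi(R)_+$.

**Step 3: Proof of Theorem 3.** Now take $W=\lfloor\sqrt T\rfloor$ and $\delta=T^{-1/8}$. Suppose $\log T\ge K_2k$ with $K_2$ large. Then $w\ge W/2$ and $\mathcal I=\frac14\log T-O(1)$.

By Lemma 1, a block starting at a punctual word has control cost at least $5HW$. Since $P_t\le e^HP^*$, its divergence from the kernels $P_t$ is at least $4HW$. Therefore $g_{1/2}\le0$ on such blocks, and Lemma 3 gives
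$$G_{1/2}(1,x_1)\le KT^{7/8}\log^{3/2}T.$$

Because $\Lambda=O(k)$, we may also assume $\varepsilon/\ell\ge T^{-1/16}$. On $\Omega$, every policy with property (i) then satisfies
$$G(Q)\le KT^{7/8}\log^{3/2}T-\frac\varepsilon2\Big\lfloor\frac T{2\ell}\Big\rfloor\le-T^{7/8}.$$
By Azuma's inequality, $G(\gamma^*)\ge-T^{7/8}$ except with probability $O(T^{-2})$. So, outside an event of that probability, all such policies cost at least $C_T(\gamma^*)$. On the exceptional event we use $C_T(\gamma^*)\le2HT$.

By Proposition 2, every policy with property (ii) costs at least $C_T(\gamma^{\rm L})-O(\log T)$. Hence (6) is at most
$$\mathbb E\big(C_T(\gamma^*)-C_T(\gamma^{\rm L})\big)_++O(\log T).$$
Parts (b) and (c) of Proposition 3 complete the proof. ∎

## VI. Proofs of the lower bounds

### A. The converse in Theorem 1

Fix an integer $L\ge2$, and let $N=\lceil e^{LR}\rceil+1$. The states are a hub $x_1$ and the triples $(i,j,r)$ with $1\le i\le N$, $1\le j\le L$ and $1\le r<L$. At the hub, the passive chain stays with probability $1/2$ and otherwise moves to a uniformly chosen $(i,j,1)$. It then increments $r$ deterministically, returning to the hub after $r=L-1$. This chain is irreducible and aperiodic.

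Draw $j_0,j_1,\dots$ independently and uniformly from $\{1,\dots,L\}$. At time $nL+r+1$, for $1\le r<L$, the states $(\cdot,j_n,r)$ cost zero. All other state costs equal $B$. To occupy a free state with finite control cost, the agent must choose its corridor at time $nL+1$, before learning anything about $j_n$. Every strategy therefore pays at least $B(1-1/L)$ per round on average.

Let $(i_n)$ be a de Bruijn sequence of order $d=\lfloor k/L\rfloor-1$ on $N$ letters, so that its $N^d$ subwords of length $d$ are distinct. Since $\log N>LR$, we have $N^d\ge T$ for large $k$. Consider the trajectory that uses corridor $(i_n,j_n)$ in cycle $n$.

For $t<k$, the length of $Z_t$ reveals $t$. For $t\ge k$, the word $Z_t$ shows the position within the current cycle and the preceding $d$ labels $i_n$, which again reveals $t$. So a stationary policy with memory $k$ produces this trajectory. It pays $B+\log(2NL)$ per cycle, whence
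$$\liminf\frac{V_T(k)}T\ge B-\frac{2B+\log(2NL)}L.$$
The right side tends to $B-R$ as $L\to\infty$. ∎

### B. The lower bound in Theorem 2

Since $V_T(k)\ge0$, we may assume $R<\log|\mathsf X|$. By continuity of $\Psi$, it suffices to attain the objective in (3) for a fixed pair with $I(\nu)>R_1>R$. Constants here may depend on this pair, on $R_1$ and on $\pi$.

**Step 1: A trajectory that reveals the time.** Under a law $\mathbb P$, let $(F_t,\nu_t,X_t)$, $2\le t\le T+1$, be i.i.d., with $U_t=(F_t,\nu_t)$ a copy of $(F,\nu)$ and $X_t\sim\nu_t$. Put $n=k-1$ and $\bar\nu=\mathbb E\nu$. For $k\le s,t\le T+1$, define the score
$$\sigma(s,t)=\prod_{i=0}^{n-1}\frac{\nu_{s-i}(X_{t-i})}{\bar\nu(X_{t-i})}.$$
The *bad events* are $\{\sigma(t,t)\le e^{nR_1}\}$ and, for $s\ne t$, $\{\sigma(s,t)>e^{nR_1}\}$.

By Hoeffding's inequality, each event of the first kind has probability at most $e^{-cn}$ for some $c>0$. For $s\ne t$ we have $\mathbb E\sigma(s,t)=1$, even if the index ranges overlap. Indeed, for $s>t$, integrate out $\nu_s,\nu_{s-1},\dots$ in turn; each is independent of all other variables remaining in the product. For $s<t$, start from the other end. Each event of the second kind therefore has probability at most $e^{-nR_1}$.

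The bad events involving any one index have total probability at most
$$\eta=k\big(e^{-cn}+2Te^{-nR_1}\big),$$
which is exponentially small in $k$. Each bad event involves at most $2k$ indices.

The local lemma [13] states that if $\mathbb P(A)\le y_A\prod_{A'\sim A}(1-y_{A'})$ for every bad event $A$, where $y_A\in[0,1)$ and $\sim$ denotes sharing an index, then no bad event occurs with probability at least $\prod_A(1-y_A)$. The choice $y_A=2\mathbb P(A)$ works once $4k\eta\le1/2$, and gives probability at least $e^{-4\eta T}$.

Let $\tilde{\mathbb P}$ be $\mathbb P$ conditioned on there being no bad event. Then $D(\tilde{\mathbb P}\|\mathbb P)\le4\eta T$. By (1) and Hoeffding's lemma, every sum $\Sigma$ of at most $T$ bounded $\mathbb P$-martingale differences satisfies
$$|\tilde{\mathbb E}\Sigma|=O(T\sqrt\eta)=o(T).\tag{7}$$
The environment draws $U=(U_t)$ from $\tilde{\mathbb P}$, and plays $f_1=0$ and $f_t=F_t$ for $t\ge2$.

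**Step 2: The comparator.** Given $U$, the absence of bad events says that, for each $t\ge k$, the word $(X_{t-n+1},\dots,X_t)$ passes the score threshold at position $t$ and at no other position. These sets of words are disjoint for different $t$. Thus $Z_t$ determines $t$, as it also does for $t<k$ through its length.

Under a product measure conditioned on such constraints, the law of $X_{t+1}$ given the past depends only on $t$ and $Z_t$. So $\tilde{\mathbb P}_{X|U}$ is the path law of a stationary policy $Q_U$ with memory $k$. By the chain rule and (7),
$$\begin{aligned}\tilde{\mathbb E}C_T(Q_U)&\le\tilde{\mathbb E}\sum_{t=2}^{T+1}\Big[F_t(X_t)+\log\frac{\nu_t(X_t)}{\pi(X_t)}\Big]+D(\tilde{\mathbb P}\|\mathbb P)\\&=T\,\mathbb E[\nu F+D(\nu\|\pi)]+o(T).\end{aligned}$$

**Step 3: The agent.** Let $\mu_t$ be the state law under any strategy $\gamma$. Convexity of the divergence and (1) give
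$$C_T(\gamma)\ge\sum_{t=2}^T\big[\mu_tF_t+D(\mu_t\|\pi)\big]\ge(T-1)\lambda(\mathbb EF)+\sum_{t=2}^T\mu_t(F_t-\mathbb EF).$$
The last sum is covered by (7). Subtracting the bound of Step 2 completes the proof. ∎

## VII. Conclusion and future work

With memory $k$, keeping time up to $T$ costs about $k^{-1}\log T$ per step. Comparing this price with the value of foresight determines the minimax regret per round. At sufficiently long horizons, only logarithmic regret remains.

We have not located the horizon at which the regret becomes logarithmic: our $K_2$ is large, and between $e^{kB}$ and $e^{K_2k}$ we prove only sublinear bounds. It also remains open whether efficient strategies attain Theorems 1 and 2, and what replaces (3) for an individual passive dynamics with memory.

## Appendix

### A. Proof of Proposition 1

The entrywise bound is immediate. A product of $m$ regular kernels therefore lies between $e^{-mH}(P^*)^m$ and $e^{mH}(P^*)^m$, so its rows lie between $\kappa\pi^*$ and $\pi^*/\kappa$. Rows of longer products are mixtures of such rows. The lower bound and submultiplicativity give the Dobrushin estimate.

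Finally, $e^{-h_f}=e^{m\lambda_f}(e^{-f}P^*)^me^{-h_f}$, and $e^{-mB}(P^*)^m\le(e^{-f}P^*)^m\le(P^*)^m$. Assumption 1 gives $\|h_f\|_s\le mB+\log(1/\theta)\le H$. ∎

### B. Proof of Proposition 2

We have $\mathbb Lh_f-\mathbb Lh_g=\bar P(h_f-h_g)$, where $\bar P=\int_0^1\check P_{sh_f+(1-s)h_g}\,ds$. Powers of $\bar P$ are averages of products of regular kernels. Iterating the difference of the two optimality equations therefore gives $\|h_f-h_g\|_s\le\tau\|f-g\|_s$.

Write $h_t,\lambda_t$ for the solution at $\bar f_t$, normalized by $h_t(x_1)=0$. Let $P_t'=\check P_{h_{t-1}}$, with invariant law $\pi_t$, and let $\nu_t$ be the law of $X_t$ under $\gamma^{\rm L}$. Then $\|h_t-h_{t-1}\|_\infty=O(1/t)$, so corresponding rows of $P'_t$ and $P'_{t+1}$ differ by $O(1/t)$ in $L_1$. Proposition 1 gives $\|\pi_{t+1}-\pi_t\|_1=O(1/t)$. Unrolling
$$\nu_{t+1}-\pi_{t+1}=(\nu_t-\pi_t)P'_t+(\pi_t-\pi_{t+1})$$
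and using $\sum_j\alpha_j=\tau$, we obtain $\sum_{t\le T}\|\nu_t-\pi_{t+1}\|_1=O(1+\log T)$.

By (4),
$$C_T(\gamma^{\rm L})=\sum_t\big[\lambda_{t-1}+\nu_t(f_t-\bar f_{t-1})\big]+\sum_t(\nu_t-\nu_{t+1})h_{t-1}.$$
Summation by parts bounds the last sum by $O(1+\log T)$. In the first sum, we may replace $\nu_t$ by $\pi_{t+1}$ with an error of the same order. Steady-state optimality gives $\lambda_{t-1}\le\lambda_t+\pi_{t+1}(\bar f_{t-1}-\bar f_t)$, that is,
$$\lambda_{t-1}+\pi_{t+1}(f_t-\bar f_{t-1})\le t\lambda_t-(t-1)\lambda_{t-1}.$$
The right side telescopes to $T\lambda_T$. ∎

### C. Proof of Proposition 3

*(a)* Since $\bar v_{t+1}\le0$, we have $b_t\le B$. The function $u_t=v_t+\mathbb E_{t-1}\sum_{s\ge t}b_s$ satisfies $u_t=\mathbb E_{t-1}f_t+\mathbb L\,\mathbb E_{t-1}u_{t+1}$. We show $\|u_t\|_s\le H$ by backward induction.

If $t+m>T+1$, then $0\le u_t\le mB\le H$. Otherwise, since $\mathbb L$ is monotone and concave and $\mathbb L\varphi\le P^*\varphi$,
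$$\mathbb E_{t-1}\big[-\log(P^*)^me^{-u_{t+m}}\big]\le u_t\le mB+\mathbb E_{t-1}(P^*)^mu_{t+m}.$$
Put $\psi=\max u_{t+m}-u_{t+m}\in[0,H]$, $\mu=(P^*)^m(x',\cdot)$ and $p=\mu\psi/H$. Assumption 1 and convexity of the exponential give
$$\begin{aligned}u_t(x)-u_t(x')&\le mB+\mathbb E_{t-1}\big[\log\mu e^\psi-\theta\mu\psi\big]\\&\le mB+\mathbb E_{t-1}\big[\log(1+pe^H)-\theta Hp\big].\end{aligned}$$
Bound the logarithm by its tangent at $e^H/(\theta H)\ge1$. The last bracket is then at most $H-\log(\theta H)=H-mB$, as required.

*(b)* Restrict the costs to a finite $\epsilon$-net of $\mathcal F$. The environment then has finitely many pure strategies. By the minimax theorem, some finite mixture of the strategies $\gamma^*$ has worst-case regret at most $\epsilon$ above the supremum of (6). Rounding general costs to the net adds at most $2\epsilon T$.

Replace the mixture by the kernels $\Pr\{X_{t+1}\in\cdot\mid X_t=x\}$. These depend only on $f^{t-1}$ and preserve the state marginals. By convexity, they do not increase the control cost. Now let $\epsilon\to0$.

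*(c)* With $P_t'$ and $\nu_t$ as in Appendix B, put
$$d_t=\sum_x\nu_t(x)D(P_t'(x,\cdot)\|P_t(x,\cdot)),\qquad e_t=\|\nu_t-\mu_t\|_1.$$
We have $\nu_{t+1}-\mu_{t+1}=(\nu_t-\mu_t)P_t+\nu_t(P_t'-P_t)$, and the last term has norm at most $\sqrt{2d_t}$ by Pinsker's inequality. Proposition 1 and Young's convolution inequality give $\sum e_t^2\le2\tau^2\sum d_t$. Hence
$$C_T(\gamma^*)-C_T(\gamma^{\rm L})=\sum_t\big[(\nu_t-\mu_t)\xi_t-d_t\big]\le\Sigma'+\Sigma'',$$
where $\Sigma'=\sum_t[(\nu_t-\mu_t)\xi_t'-e_t^2/(4\tau^2)]$ and $\Sigma''$ is defined likewise from $\xi''_t$.

The vector $\nu_t-\mu_t$ depends only on $f^{t-2}$. Hoeffding's lemma, applied conditionally, gives $\mathbb Ee^{\eta\Sigma'}\le1$ and $\mathbb Ee^{\eta\Sigma''}\le1$ for $\eta=1/(2\tau^2H^2)$. Each positive part therefore has mean at most $1/\eta$.

*(d)* Each trigonometric sum has derivative at most $2HT^2$ in modulus, so a grid of $T^2$ frequencies approximates its supremum within $O(1)$. Apply Azuma's inequality to the real and imaginary parts of both martingales, with a union bound over the grid and the intervals. For each $x$, this gives $\Pr\{M(x)>K\sqrt{T\log T}\}\le T^{-3}$. Since $M\le2HT$,
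$$\mathbb E\big(\pi^*M-K\sqrt{T\log T}\big)_+\le2HT^{-2}.$$
Apply Markov's inequality and enlarge $K$. ∎

### D. Proof of Lemma 1

The mutual information between $S$ and $Y_S$ is at least $\mathcal I$. So, for every law $\Pi$ on $\mathsf X^k$,
$$w\mathcal I\le\sum_{s=k+m+1}^WD(\operatorname{Law}(Y_s)\|\Pi).$$
First let $\Pi$ be the law of $k$ consecutive states of the stationary passive chain. If the $k+m$ steps preceding $s$ were passive, the law of $Y_s$ would be at most $\Pi/\theta$. By the chain rule and data processing, term $s$ is therefore at most $\log(1/\theta)$ plus the expected control cost of those steps. Each step is counted at most $k+m$ times, which proves the first bound.

For the second, take $\Pi=q^{\otimes k}$. Term $s$ is then at most $\sum_{j=s-k}^{s-1}\mathbb ED(Q(Y_j)\|q)$. ∎

### E. Proof of Lemma 2

It suffices to treat $\beta=1/2$ and $p$ of mass one. Let $\nu_j$ be the law of the last letter of $Y_j$. Because $Q$ is stationary, this law does not depend on the starting time. Put
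$$\tilde\xi_j=\sum_sp(s)\xi_{t+s+j},\qquad d_{s,j}=\mathbb ED(Q(Y_j)\|P_{t+s+j}(Y_j,\cdot)),$$
with $d_{s,j}=0$ beyond the horizon. We must bound
$$\sum_{j\ge0}\nu_j\tilde\xi_j-\frac12\sum_sp(s)\sum_{j\ge0}d_{s,j}.\tag{8}$$

For $m\le j\le T-t-W$ and any $s$, let $\mu=\nu_{j-m}P_{t+s+j-m}\cdots P_{t+s+j-1}$. Then $\mu\le\pi^*/\kappa$, and $D(\nu_j\|\mu)\le\sum_{i=j-m}^{j-1}d_{s,i}$. Apply (1) to $2m\tilde\xi_j$, using $\log y\le y-1$ and $e^y-1\le|y|e^{|y|}$:
$$\nu_j\tilde\xi_j\le\frac1{2m}\sum_{i=j-m}^{j-1}d_{s,i}+\frac{e^{4mH}}\kappa\,\pi^*|\tilde\xi_j|.$$
Sum over these $j$ and average over $s$. The divergences are absorbed by the second term of (8). At most $m+W$ other indices contribute, so (8) is at most $2H(m+W)+K\sum_j\pi^*|\tilde\xi_j|$.

Parseval's identity gives $\sum_j\tilde\xi_j(x)^2\le\|p\|_2^2M(x)^2$. At most $T$ terms are nonzero, so $\sum_j|\tilde\xi_j(x)|\le\sqrt T\|p\|_2M(x)$. Integrate against $\pi^*$ and use the definition of $\Omega$. ∎

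### F. Proof of Lemma 3

Let $\Gamma=\max_{t,z}[G_\beta(t,z)-a(T+1-t)_+]$. We may assume $\Gamma>0$. Choose a maximizer $(t,z)$ with $t$ as large as possible. If $t+W>T$, then $\Gamma\le2HW$ and we are done. Otherwise $z$ is not punctual, since the hypothesis would produce a maximizer at time $t+W$.

Let $p(s|y)=\Pr\{S=s\mid Y_S=y\}$ and $\mathcal L=\{p(S|Y_S)\le\delta^2\}$. Given $Y_S$ and the complement of $\mathcal L$, the variable $S$ takes at most $\delta^{-2}$ values. Hence
$$\operatorname{Ent}(S\mid Y_S)\le\log2+2\log(1/\delta)+\Pr(\mathcal L)\log w,$$
and so $\Pr(\mathcal L)\ge1/\log T$.

The Markov property gives $G_\beta(t,z)\le2HW+\mathbb E\,G_\beta(t+S,Y_S)$. On $\mathcal L$, condition on $Y_S=y$ and apply Lemma 2 to the weights $p(s|y)\mathbf 1\{p(s|y)\le\delta^2\}$, whose Euclidean norm is at most $\delta$. Off $\mathcal L$, use the definition of $\Gamma$. Since $a\ge0$, we obtain
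$$\Gamma\le2HW+K\big(W+\delta T\sqrt{\log T}\big)+(1-\Pr(\mathcal L))\Gamma.$$
Rearranging proves the lemma. ∎

### G. Proof of Lemma 4

Let $\mathbf Q$ be the kernel of the word chain, and $\Pi$ the stationary passive law on $\mathsf X^k$. Suppose (i) fails for a word $z_0$ and some $2\ell$ regular kernels. Let $\mu$ be the law of the word after the first $\ell$ of these kernels, starting from $z_0$. Let $\mathbf P$ be the word kernel of the last $\ell$, and put $\zeta=\mathbf P(z_0,\cdot)$.

By Proposition 1, $\mu\ge e^{-\Lambda}\Pi$, and every row of $\mathbf P$ is within $1/8$ of $\zeta$ in $L_1$. Pinsker's inequality, applied to the joint law at steps $\ell$ and $2\ell$ and to its first marginal, gives
$$\sum_z\mu(z)\|\mathbf Q^\ell(z,\cdot)-\mathbf P(z,\cdot)\|_1\le2\sqrt{2\varepsilon}.$$
Thus the set $\mathcal E=\{z:\|\mathbf Q^\ell(z,\cdot)-\zeta\|_1>1/4\}$ has $\mu(\mathcal E)\le16\sqrt{2\varepsilon}$. From any word, the passive law after $\ell$ steps is at most $e^\Lambda\Pi$. Since $\Lambda\ge2$, it gives $\mathcal E$ mass at most $16\sqrt{2\varepsilon}\,e^{2\Lambda}\le e^{-48\Lambda}$.

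Let $\mathcal S$ consist of the words from which $Q$ has expected control cost above $5\Lambda$ in $\ell$ steps. For $z\notin\mathcal S$, data processing gives
$$\mathbf Q^\ell(z,\mathcal E)\le\frac{5\Lambda+\log2}{48\Lambda}\le\frac18,$$
and hence $\|\mathbf Q^{2\ell}(z,\cdot)-\zeta\|_1\le1/2$.

Replace the rows of $\mathbf Q^{2\ell}$ indexed by $\mathcal S$ with $\zeta$. The resulting kernel has Dobrushin coefficient at most $1/2$; let $\bar\zeta$ be its invariant law. The distances $e_t=\|\operatorname{Law}(Z_t)-\bar\zeta\|_1$ satisfy $e_{t+2\ell}\le e_t/2+2\Pr\{Z_t\in\mathcal S\}$. Therefore
$$\sum_{t\le T}e_t\le8\ell+4N,\qquad N=\sum_{t\le T-2\ell}\Pr\{Z_t\in\mathcal S\}.$$

Write $\bar f=\bar f_T$ and $\mathcal D=\sum_{t\le T}\mathbb ED(Q(Z_t)\|\check P_{h_{\bar f}}(Z_t,\cdot))$. From a word in $\mathcal S$, the next $\ell$ steps contribute at least $5\Lambda-\ell H=4\Lambda$ to this divergence. Each step is counted at most $\ell$ times, so $\mathcal D\ge4HN$.

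Finally, $\sum_t\bar\zeta(f_t-\bar f)=0$. By (4) and the optimality equation for $\bar f$,
$$\begin{aligned}C_T(Q)&\ge T\lambda_{\bar f}-H+\mathcal D+\sum_t\mathbb E(f_t-\bar f)(X_t)\\&\ge T\lambda_{\bar f}-H+4HN-B(8\ell+4N)\ \ge\ T\lambda_{\bar f}-9\Lambda.\end{aligned}$$
This is property (ii). ∎

## References

[1] E. Even-Dar, S. M. Kakade and Y. Mansour, "Online Markov decision processes," *Math. Oper. Res.*, 2009.

[2] J. Y. Yu, S. Mannor and N. Shimkin, "Markov decision processes with arbitrary reward processes," *Math. Oper. Res.*, 2009.

[3] P. Guan, M. Raginsky and R. M. Willett, "Online Markov decision processes with Kullback–Leibler control cost," arXiv:1401.3198.

[4] E. Todorov, "Linearly-solvable Markov decision problems," *NIPS*, 2006.

[5] G. Neu and V. Gómez, "Fast rates for online learning in linearly solvable Markov decision processes," *COLT*, 2017; arXiv:1702.06341.

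[6] G. Chandrasekaran and A. Tewari, "Learning in online MDPs: Is there a price for handling the communicating case?" arXiv:2111.02024.

[7] M. Feder, N. Merhav and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, 1992.

[8] A. D. Robu, C. Salge, C. L. Nehaniv and D. Polani, "Measuring time with minimal clocks," arXiv:1906.07564.

[9] J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

[10] K. Bhatia and K. Sridharan, "Online learning with dynamics: A minimax perspective," arXiv:2012.01705.

[11] A. Rakhlin and K. Sridharan, "Online nonparametric regression," *COLT*, 2014.

[12] D. Ornstein and L. Sucheston, "An operator theorem on $L_1$ convergence to zero with applications to Markov kernels," *Ann. Math. Statist.*, 1970.

[13] N. Alon and J. H. Spencer, *The Probabilistic Method*, Wiley, Lemma 5.1.1.

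[14] R. Berkowitz and S. Kopparty, "Robust positioning patterns," *SODA*, 2016.
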